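# Online TV-Denoising That Is Optimal on Every Subset of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function on $n$ ordered sites has total variation at most $C$. An adversary queries the sites in any order, and we predict each value before seeing a noisy copy of it. Strongly adaptive learners attain the squared error rate $\tilde O(n^{1/3}C^{2/3})$ in this game, and a corresponding rate on every interval. We ask whether one forecaster can attain the rate on every *subset* of rounds, including a subset chosen after the errors are known. We give an algorithm whose *cubed* errors sum to $O(C\log n)$ over an infinite game. Its squared error on any set $S$ of rounds is therefore $O(|S|^{1/3}(C\log n)^{2/3})$. It does not know $C$ and uses $O(\log n\log t)$ operations in round $t$. The logarithms in both error bounds are necessary. The cubic bound cannot be improved even by a batch estimator that only has to denoise one sample per site. The strongly adaptive algorithm ALIGATOR misses both bounds by a polynomial factor.

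## 1 Introduction

Total variation (TV) denoising recovers a signal that may be flat in some places and jump in others. In its statistical form, we observe a function $f:[n]\to\mathbb R$ in Gaussian noise and assume

$$\mathrm{TV}(f):=\sum_{i=2}^n|f(i)-f(i-1)|\le C.$$

The minimax total squared error is of order $n^{1/3}C^{2/3}$, and linear estimators cannot reach it (Donoho and Johnstone, 1998).

Baby, Zhao and Wang (2021) showed that this rate survives, up to logarithms, when an adversary reveals the sites one at a time. Their algorithm, ALIGATOR, aggregates running averages over dyadic intervals. It is *strongly adaptive*, so its error is controlled on each interval of sites as well as on the whole game.

The rounds that matter to a user need not form an interval. They may be the days on which a decision was taken, or the members of a group that the forecaster was never told about. A total error of $n^{1/3}$ allows $n^{1/3}$ gross mistakes, all of which could fall in such a set. This raises the following question.

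> Can a forecaster have squared error about $|S|^{1/3}C^{2/3}$ on every set $S$ of rounds at once?

Adding an expert for each set does not help, since naming a set of $s$ rounds costs about $s\log(n/s)$ nats. We instead change the loss. Write $e_t$ for the absolute estimation error in round $t$. For bounded $f$, unit noise and $C\ge1$, our algorithm satisfies

$$\sum_{t=1}^{\infty}e_t^3=O(C\log n).\tag{1}$$

Hölder's inequality then answers the question. The bound has three further features.

1. It has no horizon, and the adversary may choose its queries adaptively.
2. It is attained with the running averages that ALIGATOR uses. The new ingredient is the aggregation rule.
3. It matches the batch lower bound. In cubed error, an endless adversarial game costs only a constant factor more than denoising the signal once.

### 1.1 Problem Setup

We take $n\ge2$ to be a power of two. For the upper bounds, other values are handled by repeating the last value of $f$.

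> **Online protocol.** The adversary fixes $f:[n]\to\mathbb R$ with $\mathrm{TV}(f)\le C$. For $t=1,2,\dots$, until it chooses to stop:
>
> 1. The adversary picks a site $i_t$, knowing $f$ and the past. Put $\theta_t=f(i_t)$.
> 2. We predict $\hat y_t$ and incur the unobserved error $e_t=|\hat y_t-\theta_t|$.
> 3. We observe $y_t=\theta_t+\xi_t$, where $\xi_t\sim N(0,\sigma^2)$ is independent of everything before it.

**Assumption 1.** $|f(i)|\le B$ for all $i$, and $B,\sigma>0$ are known.

The game of Baby, Zhao and Wang is the case of $n$ rounds in an order fixed beforehand. They make the same assumption. Throughout, $\lesssim$ hides a universal constant and $\log$ is the natural logarithm.

### 1.2 Notes on novelty and contributions

Our main result bounds the number of rounds with $e_t>\gamma$, simultaneously for all $\gamma$. The bound is essentially $\gamma^{-2}$ times the number of dyadic intervals on which $f$ oscillates by more than a constant multiple of $\gamma$. Integrating over $\gamma$ gives (1).

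The delicate point is the single logarithm. There are $\log n$ relevant error scales, and at any one of them an adversary can force cubed error of order $C\log n$. Separate worst-case bounds would therefore add up to $C\log^2n$. Paying a union bound for each dyadic interval would lose the same factor. We avoid both losses by using a bound that depends on $f$ and charges only a constant to each interval.

We also prove matching lower bounds, and show that ALIGATOR makes about $n^{1/3}$ errors of constant size on a linear trend. The aggregation rule applies to arbitrary experts, for which it gives an oracle inequality in all symmetric norms at once.

### 1.3 Related Work

**Online TV estimation.** Baby and Wang (2019) treated sites arriving from left to right. Baby, Zhao and Wang (2021) treated arbitrary orders, using the geometric cover of Daniely et al. (2015). Cutting $f$ into nearly constant dyadic pieces is central to their proof and to ours. Chatterjee and Goswami (2022) proved simultaneous bounds over subsets of the domain. Theirs is the closest guarantee to ours, but it charges for each dyadic piece of the subset and so is trivial for a scattered set. Later work connects interval regret with dynamic regret for other losses (Baby and Wang, 2021; Wang et al., 2026).

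**Other losses.** In batch estimation, the exponent three is known to be critical for monotone and bounded variation signals (Zhang, 2002; del Álamo et al., 2021). Pointwise methods (Lepski et al., 1997; Chatterjee, 2024) control individual errors, at the price of logarithmic factors in simultaneous bounds. Goldenshluger (2009) aggregates batch estimators in $L_p$ loss. Kimber and Long (1995) study sums of powers of errors over an infinite game, for smooth functions without noise.

**Mistake counts.** Bounding the number of $\gamma$-errors for all $\gamma$ is the uniform-PAC criterion of Dann et al. (2017). Wu et al. (2023) obtain such bounds in terms of eluder dimension, which is linear in $n$ for a TV ball. Ben-David et al. (2009) bound mistakes under noisy binary labels. We know of no earlier bound of the form (1).

**Techniques.** Choosing a forecast against which a pool of bettors cannot gain is defensive forecasting (Vovk et al., 2005). Our recursion over pruned trees comes from context tree weighting (Willems et al., 1995; Helmbold and Schapire, 1997). One of our lower bounds adds repetitions to the binary search adversary used by Kotłowski et al. (2016).

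## 2 Preliminaries

### 2.1 Geometric Cover and Prunings

Let $\mathcal I$ be the binary tree of intervals obtained by repeatedly halving $[n]$. Put $\mathrm{osc}(I)=\max_If-\min_If$. The intervals at one depth are disjoint, so

$$\sum_{I\text{ of depth }l}\mathrm{osc}(I)\le\min\{C,\,2^{l+1}B\}.\tag{2}$$

A *pruning* $\mathcal T$ is grown from the root. Each node reached is either split into its two halves, made a *live* leaf, or made an *idle* leaf. The leaves partition $[n]$.

Let $P$ be the law of the pruning obtained by choosing independently and uniformly among the three options. A singleton that draws "split" becomes idle. A pruning with $T$ split nodes has $T+1$ leaves and satisfies

$$P(\mathcal T)\ge3^{-(2T+1)}.\tag{3}$$

### 2.2 A Market of Sleeping Bettors

With $\Phi$ the standard normal distribution function, define

$$g(u)=2\Phi(u/\sigma)-1,\qquad\psi(u)=\operatorname{sign}(u)\min\{1,(|u|-2)_+\}.$$

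The function $g$ is odd, increasing, and concave on $[0,\infty)$. Hence, for $u\ge0$ and $\lambda\ge1$,

$$g(\lambda u)\le\lambda g(u),\qquad g(u)\ge\tfrac23\min\{1,u/\sigma\}.\tag{4}$$

A *market* is a countable set of bettors. Bettor $b$ has a prior weight $\pi_b>0$, a tolerance $\varepsilon_b>0$, a stake $0<\eta_b\le g(\varepsilon_b)/4$, and initial wealth $W_{b,0}=1$. The prior weights sum to one.

In round $t$, each bettor either sleeps or quotes a value $a_{b,t}\in[-B,B]$, based on $i_t$ and the past. Its position against a forecast $z$ is

$$p_{b,t}(z)=\eta_b\,\psi\big((a_{b,t}-z)/\varepsilon_b\big),$$

or zero if it sleeps. Thus it bets only when the forecast is more than $2\varepsilon_b$ from its quote.

The function $z\mapsto\sum_b\pi_bW_{b,t-1}p_{b,t}(z)$ is continuous and nonincreasing. It is nonnegative at $-B$ and nonpositive at $B$. The *market forecast* $\hat y_t$ is the midpoint of its zero set in $[-B,B]$. Wealth is then updated by

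$$W_{b,t}=W_{b,t-1}\big(1+p_{b,t}(\hat y_t)\operatorname{sign}(y_t-\hat y_t)\big).$$

**Lemma 1.** For all $t$, $\sum_b\pi_bW_{b,t}=1$ and $0<W_{b,t}\le1/\pi_b$.

*Proof.* Each factor in the update is at least $3/4$. The weighted total does not change, by the choice of $\hat y_t$. Inductively, this also shows that the series defining the next forecast converges uniformly. ∎

## 3 Main Results

### 3.1 Algorithm

Let $\mathcal A_I(t)$ be the average of the labels observed in $I$ before round $t$, clipped to $[-B,B]$. For $j\ge1$ put

$$\varepsilon_j=2^{-j}B,\qquad\eta_j=g(\varepsilon_j)/4,\qquad m_j=\lceil\sigma^2/\varepsilon_j^2\rceil,\qquad\pi_j=\frac1{j(j+1)}.$$

Our algorithm CAIMAN (**C**learing **A** market of **I**nterval **M**e**AN**s) has one bettor for each pair $(j,\mathcal T)$. This bettor has tolerance $\varepsilon_j$, stake $\eta_j$ and prior weight $\pi_jP(\mathcal T)$. If $i_t$ lies in a live leaf $I$ of $\mathcal T$ that holds at least $m_j$ earlier labels, the bettor quotes $\mathcal A_I(t)$. Otherwise it sleeps.

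The following procedure computes the market forecast. Here $\mathrm{sib}(I)$ is the set of siblings of the non-root nodes on the path from the root to $I$.

> **CAIMAN.** Inputs: $B,\sigma$. All variables $w_{j,I}$ and $Z_{j,I}$ start at $1$. In round $t$:
>
> 1. Call $(j,I)$ *awake* if $i_t\in I$ and $I$ holds at least $m_j$ earlier labels.
> 2. For each awake pair, set
> $$v_{j,I}=\pi_j\,\frac{w_{j,I}}3\prod_{J\in\mathrm{sib}(I)}\frac{Z_{j,J}}3,\qquad p_{j,I}(z)=\eta_j\,\psi\Big(\frac{\mathcal A_I(t)-z}{\varepsilon_j}\Big).$$
> 3. Predict the midpoint $\hat y_t$ of the zeros of $\sum v_{j,I}\,p_{j,I}(z)$ in $[-B,B]$.
> 4. Observe $y_t$. Multiply each awake $w_{j,I}$ by $1+p_{j,I}(\hat y_t)\operatorname{sign}(y_t-\hat y_t)$.
> 5. For each $j$ that has an awake pair, and each $I\ni i_t$ from the bottom up, set
> $$Z_{j,I}=\tfrac13\big(1+w_{j,I}+Z_{j,I'}Z_{j,I''}\big).$$
> Here $I',I''$ are the halves of $I$. For a singleton, the product is read as $1$.

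### 3.2 Performance Guarantees

Let $n_I\le\infty$ be the total number of queries in $I$. For $A\subseteq[n]$ and $\gamma>0$, define

$$M_A(\gamma)=\#\{t:i_t\in A,\ e_t>\gamma\},$$

$$T_A(\gamma)=\#\{I\in\mathcal I:I\cap A\ne\emptyset,\ \mathrm{osc}(I)>\gamma/32,\ n_I>\sigma^2/\gamma^2\}.$$

**Theorem 2.** Under Assumption 1, with probability at least $1-\delta$, CAIMAN satisfies all of the following.

(i) For every $A\subseteq[n]$ and $0<\gamma\le2B$,
$$M_A(\gamma)\lesssim\Big(1+\frac{\sigma^2}{\gamma^2}\Big)\Big(T_A(\gamma)+\log\log\frac{8B}\gamma+\log\frac1\delta\Big).$$

(ii) Over the whole game,
$$\sum_te_t^3\lesssim(\sigma^2+B^2)\Big(C\log n+B\log\frac e\delta\Big).$$
The factor $\log n$ may be replaced by $\log(2+nB/C)$.

(iii) For every interval $J\subseteq[n]$, with $C_J$ the variation of $f$ on $J$,
$$\sum_{t:\,i_t\in J}e_t^3\lesssim(\sigma^2+B^2)\Big((C_J+B)\log n+B\log\frac e\delta\Big).$$

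*Proof Sketch.* Take $B=\sigma=1$ and a tolerance $\varepsilon$ comparable to $\gamma$. Split intervals until $f$ oscillates by at most $\varepsilon/4$ on each leaf. The bettor attached to this pruning is usually accurate to within $\varepsilon$. When it is, it bets only with the odds in its favour, and each $\gamma$-error of ours raises its expected log wealth by at least a constant times $\varepsilon^2$. By Lemma 1 and (3), its log wealth cannot exceed a constant times the size of the pruning, plus $\log(1/\pi_j)$. This gives (i). When we integrate $3\gamma^2M_A(\gamma)$, each interval contributes a constant times its oscillation, and (2) sums these contributions. Appendix A has the full proof. ∎

For the remaining error bounds we set $B=\sigma=1$ and take $1\le C\le n$. Define the squared error on the worst $s$ rounds by

$$R_s=\sup_{|S|\le s}\sum_{t\in S}e_t^2.$$

**Corollary 3.** Put $C'=C+\log(1/\delta)$. On the event of Theorem 2, for every $s\ge1$,

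$$R_s\lesssim s^{1/3}\big(C'\log(2n/C)\big)^{2/3}.$$

If no site is queried twice, then also, for every $s\le n$,

$$R_s\lesssim s^{1/3}\big(C'\log(2n/s)\big)^{2/3}.$$

The algorithm does not depend on $\delta$, so these bounds hold in expectation with $C$ in place of $C'$. Trivially $R_s\le4s$ as well. The next theorem matches these bounds up to constants.

**Theorem 4.** Let $1\le s\le n$. In each statement, the function $f$ satisfies $|f|\le1$ and $\mathrm{TV}(f)\le C$.

(a) Consider any batch estimator that sees one label at each site and then estimates all $n$ values. For some $f$,
$$\mathbb ER_s\gtrsim\min\big\{s,\ s^{1/3}(C\log(2n/s))^{2/3}\big\}.$$
For some $f$, also $\mathbb E\sum_te_t^3\gtrsim C\log(2n/C)$.

(b) For any online forecaster, there are an $f$ and a fixed query sequence, with repetitions allowed, such that
$$\mathbb E\sum_{t\le s}e_t^2\gtrsim\min\big\{s,\ s^{1/3}(C\log(2n/C))^{2/3}\big\}.$$

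**Remark 5.** The minimax total cubed error is thus of order $C\log(2n/C)$, both for batch denoising and for the infinite game. No smaller exponent admits a logarithmic bound. For $p<3$ and $C=1$, the proof of (a) gives $\mathbb E\sum_te_t^p\gtrsim n^{1-p/3}$.

**Remark 6.** Taking $s=n$ in Corollary 3 recovers the rate of Baby, Zhao and Wang. The dependence on $B$ and $\sigma$ in Theorem 2(ii) is also optimal when $B\le C\le nB$; see Appendix B.2.

Strong adaptivity does not by itself give these guarantees.

**Proposition 7.** Run ALIGATOR with the learning rate in Theorem 5 of Baby, Zhao and Wang (2021), with $B=\sigma=1$ and a fixed confidence level. Let $f(i)=\frac12+\frac i{2n}$ and $i_t=t$. For large $n$, with probability at least $1-1/n$, there are $\Omega(n^{1/3}/\log n)$ rounds with $e_t\ge1/4$.

On the same instance, CAIMAN has $O(\log n)$ such rounds in expectation.

**Proposition 8.** The procedure in Section 3.1 computes the market forecast. Round $t$ takes $O\big(\log n\cdot\log(2+tB^2/\sigma^2)\big)$ arithmetic operations.

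*Proof.* The wealth of bettor $(j,\mathcal T)$ is the product of $w_{j,I}$ over its live leaves. By induction from the singletons, $Z_{j,I}$ is the expectation of this product for a random pruning grown from $I$. Hence $v_{j,I}$ is the prior-weighted wealth of the bettors at scale $j$ for which $I$ is a live leaf. Each pruning has one leaf containing $i_t$, so step 3 solves the market equation.

A pair at scale $j$ can be awake only if $t>4^j\sigma^2/B^2$, and $1+\log_2n$ intervals contain $i_t$. The products in step 2 are computed in one pass down the path. The function in step 3 is monotone and has four breakpoints per awake pair. Repeated median selection among the breakpoints finds the ends of its zero set in linear time. ∎

## 4 Extensions

Except in the last paragraph, $B=\sigma=1$. The two propositions below are proved in Appendix C.

**Other variations and graphs.** For $q>0$, let $V_q$ be the maximum of $\sum_a|f(x_{a+1})-f(x_a)|^q$ over increasing sequences of sites. At each depth, $\sum_I\mathrm{osc}(I)^q\le V_q$. Integrating Theorem 2(i) against $(q+2)\gamma^{q+1}$ therefore gives

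$$\sum_te_t^{q+2}\le K_q\big(V_q\log n+\log(e/\delta)\big)$$

for all $q$ at once, where $K_q$ depends only on $q$.

Theorem 2(ii) also holds for TV on any known connected graph with $n$ vertices. Listing the vertices in depth-first order at most doubles the variation (Padilla et al., 2018).

**Arbitrary experts.** A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Examples are the $\ell_p$ norms and the sum of the $s$ largest absolute entries.

**Proposition 9.** Consider $H$ rounds and $N$ arbitrary online experts with predictions in $[-1,1]$. Let $d^{(a)}\in\mathbb R^H$ be the vector of absolute estimation errors of expert $a$. Put

$$\Lambda=1+\log\frac{N\lceil\log_2(2H)\rceil}\delta,\qquad\rho_t=\min\{1,\sqrt{\Lambda/t}\}.$$

There is a market whose error vector $(e_t)_{t\le H}$ satisfies, with probability at least $1-\delta$, for every symmetric norm,

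$$\|(e_t)\|\lesssim\min_a\|d^{(a)}\|+\|\rho\|.$$

**Smoother classes.** The sites need not be announced when the class has small covers in the supremum norm.

**Proposition 10.** Let $\mathcal F$ be a class of functions from any domain to $[-1,1]$. Suppose that, for $0<\varepsilon\le1$, it has a sup-norm $\varepsilon$-net of size at most $\exp(D\varepsilon^{-a})$, where $D\ge1$ and $a>0$. There is a market such that, for each $f\in\mathcal F$, with probability at least $1-\delta$,

$$R_s\le K_a\,s^{a/(a+2)}\big(D+\log(1/\delta)\big)^{2/(a+2)}\quad\text{for all }s\ge1.$$

For functions on $[0,1]$ with $\mathrm{TV}(f^{(k)})\le1$ and $k\ge1$, one may take $a=1/(k+1)$ (Birman and Solomjak, 1967). This gives the trend filtering rate $|S|^{1/(2k+3)}$ on every subset. We do not claim an efficient implementation of this market.

**Unknown noise level.** For each $l\ge0$, include the bettors of CAIMAN computed with the guess $\bar\sigma=2^lB$, and multiply their priors by $1/((l+1)(l+2))$. The bettors for the least guess $\bar\sigma\ge\sigma$ meet the conditions of Lemmas 11 and 12 below. The same proof gives Theorem 2 with $\sigma$ replaced by $\bar\sigma\le\max\{B,2\sigma\}$, and with $\log(1/\delta)$ increased by $O(\log(l+2))$.

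## 5 Concluding Discussion

A bounded variation signal can be forecast at the optimal rate on every subset of rounds, even one selected in hindsight. This follows from a single inequality: total cubed error is at most a constant times total variation times $\log n$, however long the game lasts.

The results are theoretical, and we have not optimized the constants. It remains open to remove the known bound $B$ while keeping a single logarithm, and to obtain Proposition 10 for higher-order TV in polylogarithmic time per round.

## Appendix A. Proofs of Technical Results

### A.1 Proof strategy for Theorem 2

The first lemma compares the large errors of any market with those of one of its bettors.

**Lemma 11.** Fix a bettor with prior $\pi$, tolerance $\varepsilon$, stake $\eta\le g(\varepsilon)/4$ and quotes $a_t$. Put $d_t=|a_t-\theta_t|$. With probability at least $1-\delta$,

$$\sum_tg(e_t)\mathbf 1\{e_t>4\varepsilon\}\le11\sum_tg(d_t)\mathbf 1\{d_t>\varepsilon\}+\frac3{2\eta}\log\frac1{\pi\delta},\tag{5}$$

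where both sums run over the rounds in which the bettor is awake.

When $\eta=g(\varepsilon)/4$, divide (5) by $g(\varepsilon)$. By (4), $g(d)/g(\varepsilon)\le d^2/\varepsilon^2$ for $d>\varepsilon$. Thus

$$\sum_t\mathbf 1\{e_t>4\varepsilon\}\le\frac{11}{\varepsilon^2}\sum_td_t^2\,\mathbf 1\{d_t>\varepsilon\}+14\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\log\frac1{\pi\delta}.\tag{6}$$

The second lemma shows that noise in the running averages costs a constant per leaf over the entire game.

**Lemma 12.** Fix $k$ disjoint intervals, $\varepsilon>0$, and an integer $m\ge\sigma^2/\varepsilon^2$. Let $\bar\xi_{I,q}$ be the average noise in the first $q$ queries to $I$. With probability at least $1-\delta$,

$$\sum_I\ \sum_{m\le q\le n_I}\big(|\bar\xi_{I,q}|-\varepsilon/4\big)_+^2\le64k\sigma^2+16\sigma^2\log(1/\delta).$$

We apply both lemmas to all bettors at once, and then choose a bettor for each $A$ and $\gamma$.

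### A.2 Omitted Lemmas and Proofs

**Proof of Lemma 11.** Write $p_t$ for the bettor's position at $\hat y_t$, and $W_t$ for its wealth. Given everything before $\xi_t$, the mean of $\operatorname{sign}(y_t-\hat y_t)$ is $g(\theta_t-\hat y_t)$. Define

$$G_t=p_t\,g(\theta_t-\hat y_t)-\tfrac43p_t^2.$$

For $|x|\le1/4$ we have $(1+x)^{-1}\le1-x+\frac43x^2$. The conditional mean of $W_{t-1}/W_t$ is therefore at most $1-G_t\le\exp(-G_t)$. Hence $W_t^{-1}\exp(\sum_{r\le t}G_r)$ is a nonnegative supermartingale starting at one. By Ville's inequality and Lemma 1, with probability at least $1-\delta$,

$$\sum_{r\le t}G_r\le\log\frac1{\pi\delta}\quad\text{for all }t.\tag{7}$$

In sleeping rounds, $G_t=0$. We claim that in awake rounds

$$G_t\ge\tfrac23\eta\,g(e_t)\mathbf 1\{e_t>4\varepsilon\}-7\eta\,g(d_t)\mathbf 1\{d_t>\varepsilon\}.\tag{8}$$

First observe that if $p_t$ has the sign of $\theta_t-\hat y_t$ and $e_t\ge\varepsilon$, then

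$$G_t\ge|p_t|\big(g(e_t)-\tfrac43\eta\big)\ge\tfrac23|p_t|\,g(e_t).\tag{9}$$

*Case 1: $d_t\le\varepsilon$.* If $p_t\neq0$, then $|a_t-\hat y_t|>2\varepsilon$, so the conditions of (9) hold. Thus $G_t\ge0$ in every round of this case. If also $e_t>4\varepsilon$, then $|a_t-\hat y_t|>3\varepsilon$ and $|p_t|=\eta$. This gives (8).

*Case 2: $d_t>\varepsilon$ and $e_t>4d_t$.* Now $a_t-\hat y_t$ has the sign of $\theta_t-\hat y_t$ and exceeds $3\varepsilon$ in absolute value. So (9) holds with $|p_t|=\eta$.

*Case 3: $d_t>\varepsilon$ and $e_t\le4d_t$.* By (4), $g(e_t)\le4g(d_t)$. Also $\frac43\eta\le\frac13g(d_t)$. Hence

$$G_t\ge-\eta g(e_t)-\tfrac13\eta g(d_t)\ge\tfrac23\eta g(e_t)-7\eta g(d_t).$$

This proves (8). Insert it in (7), rearrange, multiply by $3/(2\eta)$, and let $t\to\infty$. ∎

**Proof of Lemma 12.** Give each interval its own infinite sequence of independent $N(0,\sigma^2)$ variables, and give one more sequence to the remaining sites. Let each query use the next unused variable of the appropriate sequence. This leaves the law of the game unchanged. The sum in the lemma is at most

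$$F^2:=\sum_I\sum_{q\ge m}\big(|\bar\xi_{I,q}|-\varepsilon/4\big)_+^2,$$

which no longer depends on the adversary.

For $X\sim N(0,v)$ and $u\ge0$, we have $\mathbb E(|X|-u)_+^2\le v\exp(-u^2/(2v))$. Since $\sigma^2/q\le\varepsilon^2$ for $q\ge m$,

$$\mathbb EF^2\le k\varepsilon^2\sum_{q\ge1}\exp\Big(-\frac{q\varepsilon^2}{32\sigma^2}\Big)\le32k\sigma^2.$$

Hardy's inequality states that $\sum_q\big(q^{-1}\sum_{r\le q}x_r\big)^2\le4\sum_qx_q^2$. It shows that every finite truncation of $F$ is a $2$-Lipschitz function of the noise variables. Gaussian concentration and monotone convergence give

$$F\le\sigma\sqrt{32k}+2\sigma\sqrt{2\log(1/\delta)}$$

with probability at least $1-\delta$. Squaring proves the lemma. ∎

### A.3 Proof of the main result: Theorem 2

For every bettor $b=(j,\mathcal T)$, apply Lemma 11, and apply Lemma 12 to its live leaves with $\varepsilon_j$ and $m_j$. Use failure probability $\pi_b\delta/2$ each time. With probability at least $1-\delta$, all the conclusions hold together. We work on this event, so we may choose a bettor after seeing the whole game.

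**Part (i).** Fix $A$ and $\gamma$. Let $j\ge1$ be least with $4\varepsilon_j\le\gamma$, and write $\varepsilon=\varepsilon_j$ and $m=m_j$. Then

$$\gamma/8<\varepsilon\le\gamma/4,\qquad j\le\log_2(8B/\gamma).$$

Grow a pruning by splitting $I$ exactly when

$$I\cap A\neq\emptyset,\qquad\mathrm{osc}(I)>\varepsilon/4,\qquad n_I>m.$$

The number $T$ of split nodes is at most $T_A(\gamma)$. Make a leaf live if its oscillation is at most $\varepsilon/4$, and idle otherwise. By (3), the resulting bettor $b$ satisfies

$$\log(1/\pi_b)\le(2T+1)\log3+\log(j(j+1)).\tag{10}$$

Consider first the rounds with $i_t\in A$ in which $b$ sleeps. A live leaf contributes at most its first $m$ queries. An idle leaf that meets $A$ has $n_I\le m$, since otherwise it would have been split. So there are at most $(T+1)m$ such rounds, and $m\le1+\sigma^2/\varepsilon^2$.

Now suppose $b$ is awake in a leaf $I$ holding $q\ge m$ earlier labels. Clipping can only reduce its error, so $d_t\le\varepsilon/4+|\bar\xi_{I,q}|$. If $d_t>\varepsilon$, then

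$$|\bar\xi_{I,q}|-\varepsilon/4\ge d_t-\varepsilon/2\ge d_t/2.$$

Each pair $(I,q)$ occurs in at most one round. Lemma 12 therefore gives

$$\sum_{t\text{ awake}}d_t^2\,\mathbf 1\{d_t>\varepsilon\}\le256(T+1)\sigma^2+64\sigma^2\log\frac2{\pi_b\delta}.$$

Insert this in (6) and add the sleeping rounds. Since $4\varepsilon\le\gamma$,

$$M_A(\gamma)\lesssim\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\Big(T+1+\log\frac1{\pi_b}+\log\frac1\delta\Big).$$

Part (i) follows from (10) and the bounds on $\varepsilon$ and $j$. Additive constants are absorbed because $\log\log(8B/\gamma)\ge\log\log4>0$.

**Parts (ii) and (iii).** All errors are at most $2B$, and $I$ is counted in $T_A(\gamma)$ only when $\gamma<32\,\mathrm{osc}(I)$. Also $\int_0^{2B}\log\log(8B/\gamma)\,d\gamma\lesssim B$. Hence

$$\sum_{t:\,i_t\in A}e_t^3=\int_0^{2B}3\gamma^2M_A(\gamma)\,d\gamma\lesssim(\sigma^2+B^2)\Big(\sum_{I\cap A\ne\emptyset}\mathrm{osc}(I)+B\log\frac e\delta\Big).$$

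Take $A=[n]$. Singletons have no oscillation, so (2) bounds the last sum by $C\log_2n$. Alternatively, the depths with $2^{l+1}B\le C$ contribute at most $2C$ in total, and $O(\log(2+nB/C))$ depths remain. This proves (ii).

Take $A=J$. At each depth, the intervals inside $J$ contribute at most $C_J$. At most two others meet $J$, and each contributes at most $2B$. This proves (iii). ∎

### A.4 Proof of Corollary 3

Hölder's inequality gives $R_s\le s^{1/3}(\sum_te_t^3)^{2/3}$. The first bound follows from Theorem 2(ii).

Without repetitions, $n_I\le|I|$. So only depths with $2^l<n\gamma^2$ contribute to $T_{[n]}(\gamma)$. By (2), depth $l$ contributes at most $\min\{2^l,32C'/\gamma\}$. Thus

$$T_{[n]}(\gamma)\lesssim\frac{C'}\gamma\log\Big(2+\frac{n\gamma^3}{C'}\Big).$$

For $\gamma\le2$, the other two terms in Theorem 2(i) are $O(C'/\gamma)$. It follows that $M_{[n]}(\gamma)\lesssim C'\gamma^{-3}\log(2+n\gamma^3/C')$ for all $\gamma>0$. For any $\gamma_0>0$,

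$$R_s\le s\gamma_0^2+\int_{\gamma_0}^\infty2\gamma M_{[n]}(\gamma)\,d\gamma\lesssim s\gamma_0^2+\frac{C'}{\gamma_0}\log\Big(2+\frac{n\gamma_0^3}{C'}\Big).$$

Put $\ell=\log(2n/s)$ and $\gamma_0=(C'\ell/s)^{1/3}$. The last logarithm is $\log(2+n\ell/s)\lesssim\ell$, which gives the second bound. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 Proof of Theorem 4(a)

Replacing $s>n/2$ by $n/2$ changes the claimed bound by a constant factor, so assume $s\le n/2$. Put

$$\ell=\log(2n/s),\qquad u=\min\{1,(C\ell/s)^{1/3}\},\qquad h=u/4,$$

$$k=\min\{s,\lfloor C/u\rfloor\},\qquad m=\lfloor s/k\rfloor,\qquad D=\lfloor n/s\rfloor.$$

Then $s/2\le km\le s$, $D\ge2$ and $\ell\le3\log D$. If $k=s$, then $mh^2\le1/16$. Otherwise $m\le2su/C$, so $mh^2\le\ell/8$. In both cases $mh^2\le\frac12\log D$.

Form $k$ disjoint blocks, each made of $D$ slots of $m$ consecutive sites. Independently in each block, set $f=h$ on one uniformly chosen slot. Set $f=0$ elsewhere. Then $\mathrm{TV}(f)\le2kh\le C$.

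Fix a block. The data outside it are independent of its raised slot. Let $L_1,\dots,L_D$ be the likelihood ratios of its $D$ possible signals against the zero signal. Any rule identifies the raised slot with probability at most

$$\frac1D\,\mathbb E_0\max_aL_a\le\frac1D\Big(\sum_a\mathbb E_0L_a^2\Big)^{1/2}=\Big(\frac{\exp(mh^2)}D\Big)^{1/2}\le D^{-1/4}<0.85.$$

Call the block *bad* if at least $m/2$ of its sites have error at least $h/2$. If it is not bad, the raised slot is the only one in which a majority of the estimates exceed $h/2$. So each block is bad with probability at least $0.15$.

Choose $\lceil m/2\rceil$ such sites from each bad block. The resulting set has at most $s$ elements and expected size at least $0.15s/4$. Each element has error at least $u/8$. Hence $\mathbb ER_s\gtrsim su^2$ on average over $f$, and therefore for some $f$.

The same set gives $\mathbb E\sum_te_t^3\gtrsim su^3=\min\{s,C\ell\}$. Taking $s=\min\{n/2,\lceil\sqrt{nC}\rceil\}$ proves the cubic bound. ∎

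### B.2 Proof of Theorem 4(b)

This time put

$$\ell=\log(2n/C),\qquad u=\min\{1,(C\ell/s)^{1/3}\},\qquad h=u/2,$$

$$k=\lceil C/(2u)\rceil,\qquad m=\lceil u^{-2}\rceil,\qquad D=\lfloor\log_2(1+n/k)\rfloor.$$

Since $s,C\le n$ and $\ell\ge\log2$, we have $1\le C/u\le1.2(nC^2)^{1/3}$. Thus $k\le\min\{n,C/u\}$, $D\ge1$ and $D\gtrsim\ell$.

Form $k$ disjoint blocks of $2^D-1$ consecutive sites. Independently in each block, choose one of the $2^D$ cut positions uniformly. Set $f=h$ after the cut within that block, and $f=0$ elsewhere. Then $\mathrm{TV}(f)\le2kh\le C$.

The adversary performs a binary search for each cut in turn, repeating every probe $m$ times in succession. This sequence is determined by $f$. Its length is $kDm\gtrsim C\ell/u^3\ge s$. Truncate it, or pad it arbitrarily, to $s$ rounds.

When a new probe starts, its value is uniform on $\{0,h\}$ given everything the forecaster has seen, including the probe's location. During its repetitions, the forecaster has at most $m-1\le u^{-2}$ labels from it. The two possible laws of these labels are Gaussians whose mean vectors are at distance at most $1/2$. Their total variation distance is below $1/5$.

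Each probing round therefore has $e_t\ge h/2$ with probability at least $2/5$. Summing gives $\mathbb E\sum_{t\le s}e_t^2\gtrsim su^2$ on average over $f$, and hence for some $f$. ∎

For Remark 6, use the untruncated construction with $h=B/2$, $k=\lceil C/(2B)\rceil$ and $m=\lceil\sigma^2/B^2\rceil$. It gives

$$\mathbb E\sum_te_t^3\gtrsim kDmB^3\gtrsim(\sigma^2+B^2)\,C\log(2+nB/C).$$

### B.3 Proof of Proposition 7

We recall the algorithm. ALIGATOR has an expert for each interval $[i2^k,(i+1)2^k-1]\subseteq[n]$ with $i\ge1$ and $k\ge0$. An expert predicts the average of its earlier labels, or zero if there are none. The initial weights all equal some $u_0\ge1/(2n)$ and sum to one.

The forecast is the weighted mean of the experts whose intervals contain $i_t$. The weight of each such expert is then multiplied by

$$\exp\big(\lambda_t-\alpha\cdot\text{its squared loss}\big),$$

where $\lambda_t$ is chosen to preserve the total weight. The learning rate $\alpha$ is of order $1/\log n$.

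Let $m$ be the least power of two with $m\ge n^{2/3}\log n$, and call the experts' intervals of length $m$ *tiles*. With probability at least $1-1/n$, all labels are bounded by $Y=1+3\sqrt{\log n}$ and every tile has average noise at most $3\sqrt{\log n/m}$ in absolute value. On this event and for large $n$, the label means of adjacent tiles differ by at least $m/(4n)$.

Let $t\le n$ be a multiple of $2m$. Consider an expert $I\ni t$ that started before $t$. Its length exceeds $2m$, so its past consists of $2r$ whole tiles for some $r\ge1$.

Let $L_I$ be its squared loss on that past, and let $L_J$ be the total squared loss of the expert on tile $J$. The final weight of $J$ is at most one, so $\sum_{\tau\in J}\lambda_\tau\le\log(2n)+\alpha L_J$. The current weight $u_I$ therefore satisfies

$$\log(u_I/u_0)\le2r\log(2n)+\alpha\Big(\sum_JL_J-L_I\Big).\tag{11}$$

For labels $x_1,\dots,x_q$ with running means $\bar x_i$, the residual sum of squares is

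$$\mathrm{RSS}=\sum_{i=2}^q\frac{i-1}i(x_i-\bar x_{i-1})^2.$$

Hence $L_I\ge\mathrm{RSS}_I$ and $L_J\le\mathrm{RSS}_J+O(Y^2\log n)$. Pairing adjacent tiles gives

$$\mathrm{RSS}_I-\sum_J\mathrm{RSS}_J\ge r\,\frac m2\Big(\frac m{4n}\Big)^2\ge\frac{r\log^3n}{32}.$$

Since $\alpha Y^2=O(1)$, the right side of (11) is at most $r\big(O(\log n)-\Omega(\log^2n)\big)$. So $u_I\le u_0/n$ for large $n$.

Every other expert containing $t$ starts at $t$, has weight $u_0$, and predicts zero. The singleton $\{t\}$ is one of them. Thus

$$|\hat y_t|\le Y(1+\log_2n)/n\le1/4,$$

whereas $f(t)\ge1/2$. There are $\lfloor n/(2m)\rfloor\gtrsim n^{1/3}/\log n$ such rounds. ∎

## Appendix C. Proofs for the Extensions

**Proof of Proposition 9.** For each expert and each $1\le j\le\lceil\log_2(2H)\rceil$, use an always-awake bettor that quotes the expert, with tolerance $2^{-j}$ and stake $g(2^{-j})/4$. Give all bettors equal priors.

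On $[0,2]$, $g(u)$ is within constant factors of $u$. Lemma 11 and a union bound show that, with probability at least $1-\delta$, every expert's error vector $d$ and every tolerance $\varepsilon$ satisfy

$$\sum_te_t\mathbf 1\{e_t>4\varepsilon\}\lesssim\sum_td_t\mathbf 1\{d_t>\varepsilon\}+\Lambda/\varepsilon.\tag{12}$$

Write $\|x\|_{(s)}$ for the sum of the $s$ largest absolute entries of $x$. For $s\le H$, put

$$u=\max\{\|d\|_{(s)}/s,\ \rho_s\}\ge H^{-1/2}.$$

If $u>1/2$, then $\|(e_t)\|_{(s)}\le2s\le4su$. Otherwise $\rho_s=\sqrt{\Lambda/s}$, and we may choose a tolerance $\varepsilon\in[u,2u)$. Fewer than $s$ entries of $d$ exceed $\varepsilon$, so (12) gives

$$\|(e_t)\|_{(s)}\lesssim s\varepsilon+\|d\|_{(s)}+\Lambda/\varepsilon\lesssim su.$$

In both cases $\|(e_t)\|_{(s)}\lesssim\|d\|_{(s)}+\|\rho\|_{(s)}$.

Thus the error vector is weakly majorized by a constant times $d^\downarrow+\rho$, where $d^\downarrow$ is the decreasing rearrangement of $d$. By Ky Fan's dominance theorem, weak majorization of nonnegative vectors implies the corresponding inequality in every symmetric norm. The triangle inequality finishes the proof. ∎

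**Proof of Proposition 10.** For each $j\ge1$, take a $2^{-j}$-net and clip its elements to $[-1,1]$. Give each element an always-awake bettor with tolerance $2^{-j}$ and stake $g(2^{-j})/4$. Divide the prior mass $\pi_j$ equally among them.

At each scale, some bettor has $d_t\le2^{-j}$ in every round. Apply (6) to it with failure probability $\pi_j\delta$. With $D'=D+\log(1/\delta)$, this gives, with probability at least $1-\delta$,

$$\#\{t:e_t>\gamma\}\le K_aD'\gamma^{-a-2}\quad\text{for all }\gamma>0.$$

Integrating as in Appendix A.4 gives $R_s\le s\gamma_0^2+(2K_a/a)D'\gamma_0^{-a}$. Take $\gamma_0=(D'/s)^{1/(a+2)}$ and enlarge $K_a$. ∎
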